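# A Short Convergence Proof for Local G-ECL by Elimination of the Dual Variable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local Generalized Edge-Consensus Learning (Local G-ECL) is a primal-dual federated learning method with multiple local updates. Tyou et al. proved that it converges on smooth non-convex problems without any bound on data heterogeneity, using coupled recursions for the primal and dual errors. This paper contributes (C1) a short, self-contained proof of their theorem, in which the dual variable is cancelled exactly and a single error quantity is estimated, and (C2) a sharper statement, with explicit constants and with the network factor of the noise term reduced from $p^{-4}$ to $p^{-3}$, where $p$ is the mixing parameter.**

***Index Terms*—Convergence analysis, data heterogeneity, federated learning, local updates, primal-dual optimization.**

## I. Introduction

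In Federated Learning (FL), $n$ workers minimize an average $f=\frac1n\sum_i f_i$ of local losses while communicating only once every $K$ steps. When their data differ, the local models drift apart between communications.

Two families of methods correct this drift. *Primal* methods, such as SCAFFOLD [2], gradient tracking [3], [4] and its local-update version $K$-GT [5], add a control variate to the stochastic gradient. *Primal-dual* methods, such as ECL [6] and G-ECL [7], use a dual variable for the same purpose. Tyou et al. [1] extended G-ECL to $K>1$. Their main theorem gives a convergence rate in which heterogeneity enters only at the initial point.

The usual proofs show that the correction is accurate. Its accuracy depends on the consensus error and on the movement of the models, which in turn depend on its accuracy. Several recursions must therefore be derived and balanced against each other (Table I). We show that the accuracy of the correction never has to be estimated. The contributions are as follows.

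**(C1) A proof with one error quantity:** The dual variable is constant during a round, so it cancels when a local iterate is compared with the two ends of its round. It also cancels between consecutive rounds (Section III). The two resulting identities give an inequality $w\le\frac12w+\cdots$ for the total drift $w$ of the run. The theorem then follows from the standard descent inequality (Section IV).

**(C2) A sharper rate:** The initial heterogeneity is treated as the gradient noise of a fictitious round $-1$. One estimate then covers both, and it gives both the factor $p^{-3}$. In [1], the noise has the factor $p^{-4}$.

**TABLE I.** Scope and method of related analyses. The weights $\alpha$ couple the dual update to the models.

| Analysis | Non-convex | $K>1$ | $\alpha\ne0$ | Control of the consensus error |
|---|---|---|---|---|
| $K$-GT [5] | ✓ | ✓ | | coupled recursions |
| Tyou et al. [1] | ✓ | ✓ | ✓ | coupled recursions |
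| Alghunaim and Yuan [8] | ✓ | | | transformed joint error |
| Koloskova et al. [11] | ✓ | | | contraction over blocks of steps |
| Alghunaim et al. [12] | | | | exact convolution |
| This paper | ✓ | ✓ | ✓ | interpolation and exact convolution |

## II. Related Works

After fixing notation, we recall the theorem of [1] in Section II-A and the techniques that we borrow in Section II-B. Section II-C lists what those techniques leave open.

**Symbols and Notation**

- $K$, $R$, $\eta$: the numbers of local updates and of rounds, and the step size. We write $\gamma:=K\eta$.
- $W$, $p$: the mixing matrix and its parameter. We write $\rho:=\sqrt{1-p}$.
- $J:=\frac1n\mathbf 1\mathbf 1^\top$ and $P:=I-J$: the averaging and centering projections.
- $D$, $E$: $D_{ij}:=\alpha_{i|j}$ on edges and $0$ elsewhere, and $E:=\mathrm{diag}(D\mathbf 1)$.
- $\psi:=\|D-E\|_2$, where $\|\cdot\|_2$ is the operator norm.
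- $X=[x_1,\dots,x_n]$ and $\Lambda=[\lambda_1,\dots,\lambda_n]$: the models and dual variables, as $d\times n$ matrices.
- $\bar x:=\frac1nX\mathbf 1$ and $\nabla f(X):=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$.
- $f_{0,*}:=f(\bar x^{(0)})-\min f$.
- $\mathcal E^{(0)}:=\frac1n\sum_i\mathbb E\|\nabla f_i(\bar x^{(0)})-\lambda_i^{(0)}-\nabla f(\bar x^{(0)})\|^2$: the initial heterogeneity.

### A. Analyses Based on Coupled Recursions

Under the conditions given in Sections III-A and IV-A, Theorem 4 of [1] states that a suitable $\eta=\Theta\big(\min\{p^2/(KL),\,p^2/(K\rho\psi)\}\big)$ gives

$$
\frac1{KR}\sum_{r=0}^{R-1}\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^{(r),k})\|^2
\le O\!\left(\frac{f_{0,*}}{\eta KR}+\Big(\frac{\eta L}{n}+\frac{K\eta^2L^2}{p^4}\Big)\sigma^2+\frac{K^2\eta^2L^2}{p^3R}\mathcal E^{(0)}\right).\tag{1}
$$

The printed statement writes $c_i^{(0)}$ for $\lambda_i^{(0)}$ and has an additional factor $K$ in the second denominator of the step size. Our result holds for all smaller step sizes as well, so it covers either reading.

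The proof in [1] combines a descent lemma, a recursion for the consensus error, a recursion for the dual error, and a bound on the movement of the average model. The analysis of $K$-GT [5] has a similar structure. For $K=1$, the primal and dual errors can be merged into one vector by a change of basis [8] or a suitably scaled norm [9].

### B. Analyses Based on Unrolled Dynamics

Nedić et al. [4] noted that gradient tracking is a two-step recursion in the models alone. They also analyzed it by a small-gain argument, which compares norms of whole trajectories. Tang et al. [10] solved a two-step recursion explicitly for the method D², and Koloskova et al. [11] unrolled gradient tracking over blocks of steps.

The closest technique is that of Alghunaim, Cai and Sayed [12]. For strongly convex gradient tracking with $K=1$, they express the consensus error as an exact convolution. The sum of the kernel norms governs their step size, and the sum of squares governs their noise term. We use the same principle between rounds. The cubic network factor is known in that setting.

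Measuring drift from the starting point of a round follows [2], and our descent lemma is the standard one of, e.g., [13].

### C. Remaining Issues

**(P1)** A convolution formula describes only the iterates at communication times. The analyses in [1], [5] reach the local iterates through the error of the correction, which brings back the coupled recursions.

**(P2)** The analysis in [12] centers the gradients at the minimizer and relies on strong convexity. Bound (1) concerns non-convex losses and must also accommodate $\alpha\neq0$.

Proposition 1 below resolves (P1). For (P2), we keep differences of consecutive gradients as the input of the convolution. These differences and the $\alpha$-term are both bounded by the drift itself.

## III. Local G-ECL and Its Dual-Free Reformulation

### A. The Algorithm

As in [1], $W$ is symmetric, doubly stochastic and supported on the network, and $\alpha_{i|j}=\alpha_{j|i}\ge0$. All workers start from the same point, and $\sum_i\lambda_i^{(0)}=0$. These conditions hold throughout.

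> **Algorithm 1: Local G-ECL [1], round $r$ at worker $i$.**
>
> 1. Set $\tilde x_i^{(r)}=\sum_jW_{ij}x_j^{(r)}$ and $x_i^{(r),0}=x_i^{(r)}$.
> 2. For $k=0,\dots,K-1$, set $v_i^{(r),k}=\nabla F_i(x_i^{(r),k};\xi_i^{(r),k})-\lambda_i^{(r)}$ and $x_i^{(r),k+1}=\tilde x_i^{(r)}-\eta\sum_{l\le k}v_i^{(r),l}$.
> 3. Set $x_i^{(r+1)}=x_i^{(r),K}$ and $\bar v_i=\frac1K\sum_kv_i^{(r),k}$.
> 4. Set $\lambda_i^{(r+1)}=\lambda_i^{(r)}+\bar v_i-\sum_jW_{ij}\bar v_j+\frac12\sum_jD_{ij}(\tilde x_j^{(r)}-\tilde x_i^{(r)})$.

Let $G^{(r),k}$ be the matrix of stochastic gradients in step 2. Split it into an exact gradient and noise:

$$G^{(r),k}=H^{(r),k}+N^{(r),k},\qquad H^{(r),k}:=\nabla f(X^{(r),k}).$$

We write $G^{(r)},H^{(r)},N^{(r)}$ for the averages over $k=0,\dots,K-1$. Put $Y^{(r)}:=X^{(r)}P$ and $M:=\frac12W(D-E)$. Since $WJ=JW=J$ and $(D-E)J=J(D-E)=0$, we have $M=PM=MP$. The algorithm reads

$$X^{(r),k}=X^{(r)}W-\eta\sum_{j<k}G^{(r),j}+k\eta\Lambda^{(r)}\qquad(1\le k\le K),\tag{2}$$

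$$\Lambda^{(r+1)}=\Lambda^{(r)}W+G^{(r)}(I-W)+Y^{(r)}M.\tag{3}$$

By (3), $\Lambda^{(r)}J=\Lambda^{(0)}J=0$. Hence the case $k=K$ of (2), multiplied by $P$, is

$$Y^{(r+1)}-Y^{(r)}W=\gamma\big(\Lambda^{(r)}-G^{(r)}P\big).\tag{4}$$

### B. Elimination of the Dual Variable

*a) Within a round:* Each local iterate interpolates between the two ends of its round, up to a combination of that round's gradients.

**Proposition 1:** Let $1\le k\le K$ and $\theta:=k/K$. Put $C_j:=I-\theta P$ for $j<k$ and $C_j:=-\theta P$ for $k\le j<K$. Then $\|C_j\|_2\le1$, $\sum_jC_j=kJ$, and

$$X^{(r),k}-X^{(r)}J=(1-\theta)Y^{(r)}W+\theta Y^{(r+1)}-\eta\sum_{j=0}^{K-1}G^{(r),j}C_j.\tag{5}$$

*Proof:* Subtract $\theta$ times (4) from (2), and use $X^{(r)}W=X^{(r)}J+Y^{(r)}W$. Each $C_j$ is symmetric with eigenvalues in $\{1,1-\theta,0,-\theta\}$, and their sum is $kI-kP$. ∎

*b) Between rounds:* Define a fictitious round $-1$ by

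$$Y^{(-1)}:=0,\quad H^{(-1)}:=\nabla f(X^{(0)}),\quad N^{(-1)}:=\Lambda^{(0)}-H^{(-1)}P,\quad G^{(-1)}:=H^{(-1)}+N^{(-1)}.$$

**Proposition 2:** With $Q_m:=(m+1)PW^m$, for every $r\ge0$,

$$Y^{(r+1)}=\gamma\sum_{s=0}^r\big(G^{(s-1)}-G^{(s)}+Y^{(s-1)}M\big)Q_{r-s}.\tag{6}$$

*Proof:* For $r\ge1$, multiply (4) for round $r-1$ by $W$ and subtract it from (4) for round $r$. By (3) and $I-W=P-PW$,

$$Y^{(r+1)}-2Y^{(r)}W+Y^{(r-1)}W^2=\gamma\big(G^{(r-1)}-G^{(r)}+Y^{(r-1)}M\big)P.$$

For $r=0$ this equation is (4), because $Y^{(0)}=Y^{(-1)}=0$ and $G^{(-1)}P=\Lambda^{(0)}$. Now (6) follows by induction, since $Q_0=P$ and $Q_m=2Q_{m-1}W-Q_{m-2}W^2$ for $m\ge1$, where $Q_{-1}:=0$. ∎

## IV. Convergence Analysis

*Notation:* For a random $d\times n$ matrix $A$, and for a sequence of such matrices, we use the norms

$$|A|:=\Big(\tfrac1n\mathbb E\|A\|_F^2\Big)^{1/2},\qquad \big|(A^{(r)})\big|_R:=\Big(\sum_{r=0}^{R-1}|A^{(r)}|^2\Big)^{1/2}.$$

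For deterministic $B$ we have $|AB|\le|A|\,\|B\|_2$. Note also that $|N^{(-1)}|^2=\mathcal E^{(0)}$.

### A. Assumptions

The assumptions are those of [1].

**Assumption 1 (Mixing):** $\|PW\|_2\le\rho=\sqrt{1-p}$ for some $p\in(0,1]$. Equivalently, $\|XW-XJ\|_F^2\le(1-p)\|X-XJ\|_F^2$ for all $X$.

**Assumption 2 (Smoothness):** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Noise):** For all $i$ and $x$, the stochastic gradient $\nabla F_i(x;\xi_i)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 4 (Minimum):** $f$ attains its minimum.

As usual, the samples at each step are drawn independently across workers and independently of the past. The matrix $\Lambda^{(0)}$ may be random with finite second moment. By induction, all iterates then have finite second moments.

Each $N^{(r),k}$ has mean zero given the past, which includes $N^{(-1)}$. Thus distinct noise matrices are orthogonal with respect to $|\cdot|$, and they remain so after multiplication by deterministic matrices. We call this *orthogonality of the noise*. In particular, $|N^{(r)}|^2\le\sigma^2/K$ for $r\ge0$.

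### B. Convergence Rate and Communication Complexity

The quantity to be estimated is the *drift*

$$w_r:=\max_{0\le k\le K}\big|X^{(r),k}-X^{(r)}J\big|,\qquad w^2:=\sum_{r=0}^{R-1}w_r^2<\infty.$$

Since $JP=0$, we have $|X^{(r),k}P|\le w_r$. We will bound $w$ in terms of

$$h:=\big|(H^{(r)}J)\big|_R,\qquad \nu:=\big(\mathcal E^{(0)}+R\sigma^2/K\big)^{1/2}.$$

Let $S$ denote the left-hand side of (1).

**Lemma 1 (Descent):** Under Assumptions 1–4, if $\eta L\le1$, then

$$S\le\frac{2f_{0,*}}{\eta KR}+\frac{\eta L\sigma^2}{n}+\frac{L^2w^2-(1-\eta L)h^2}{R}.$$

*Proof:* Fix $r$ and $k<K$. Put $a:=\nabla f(\bar x^{(r),k})$ and $b:=\frac1nH^{(r),k}\mathbf 1$. By (2), $\bar x^{(r),k+1}=\bar x^{(r),k}-\eta(b+e)$, where $e$ has conditional mean zero and variance at most $\sigma^2/n$. Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$\mathbb E\|a\|^2+(1-\eta L)\mathbb E\|b\|^2\le\frac2\eta\,\mathbb E\big[f(\bar x^{(r),k})-f(\bar x^{(r),k+1})\big]+\frac{\eta L\sigma^2}n+\mathbb E\|a-b\|^2.$$

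By Jensen's inequality, $\mathbb E\|a-b\|^2\le L^2|X^{(r),k}P|^2\le L^2w_r^2$. Likewise, the average over $k$ of $\mathbb E\|b\|^2=|H^{(r),k}J|^2$ is at least $|H^{(r)}J|^2$. Average over $r$ and $k$; the function values telescope. ∎

**Lemma 2 (Drift):** Under Assumptions 1–3, if $\gamma\le p^2/(50L+6\rho\psi)$, then

$$w\le2\gamma h+10\gamma p^{-3/2}\nu.$$

*Proof:* Any two iterates of round $r$ are within $2w_r$ of each other, and rounds $r-1$ and $r$ share the iterate $X^{(r)}$. Also, $\|M\|_2=\|PM\|_2\le\rho\psi/2$. With $w_{-1}:=0$, it follows that for $r\ge0$,

$$|H^{(r),j}-H^{(r)}|\le2Lw_r,\quad |H^{(r-1)}-H^{(r)}|\le2L(w_{r-1}+w_r),\quad |Y^{(r-1)}M|\le\tfrac12\rho\psi\,w_{r-1}.\tag{7}$$

*Within a round.* Substitute $G^{(r),j}=H^{(r)}+(H^{(r),j}-H^{(r)})+N^{(r),j}$ in (5). Bound the three parts using $\sum_jC_j=kJ$, then (7), then orthogonality of the noise. This gives

$$w_r\le\max\{|Y^{(r)}|,|Y^{(r+1)}|\}+\gamma|H^{(r)}J|+2\gamma Lw_r+\gamma\sigma/\sqrt K.$$

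The index $k=0$ is covered because $X^{(r),0}-X^{(r)}J=Y^{(r)}$. Taking Euclidean norms over $r$ and using $Y^{(0)}=0$, we obtain

$$w\le\sqrt2\,\big|(Y^{(r+1)})\big|_R+\gamma h+2\gamma Lw+\gamma\sigma\sqrt{R/K}.\tag{8}$$

*Between rounds.* Since $\|Q_m\|_2\le(m+1)\rho^m$ and $1-\rho\ge p/2$,

$$\sum_{m\ge0}\|Q_m\|_2\le\frac1{(1-\rho)^2}\le\frac4{p^2},\qquad \sum_{m\ge0}\|Q_m\|_2^2\le\frac{1+\rho^2}{(1-\rho^2)^3}\le\frac2{p^3}.$$

Consider the convolution $(A^{(r)})\mapsto\big(\sum_{m=0}^rA^{(r-m)}Q_m\big)$. By the triangle inequality over $m$, it multiplies the norm $|\cdot|_R$ by at most $4/p^2$. On each of the noise sequences $(N^{(r)})$ and $(N^{(r-1)})$ the factor is at most $\sqrt{2/p^3}$, because the cross terms vanish by orthogonality.

The input of the convolution in (6) is

$$\big(H^{(r-1)}-H^{(r)}+Y^{(r-1)}M\big)+N^{(r-1)}-N^{(r)}.$$

By (7), the first sequence has norm at most $(4L+\rho\psi/2)w$. Each noise sequence has norm at most $\nu$. Hence

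$$\big|(Y^{(r+1)})\big|_R\le\frac{\gamma(16L+2\rho\psi)}{p^2}\,w+2\sqrt2\,\gamma p^{-3/2}\nu.\tag{9}$$

Insert (9) in (8). Since $16\sqrt2+2\le25$, $2\sqrt2\le3$ and $\sigma\sqrt{R/K}\le p^{-3/2}\nu$,

$$w\le\frac{\gamma(25L+3\rho\psi)}{p^2}\,w+\gamma h+5\gamma p^{-3/2}\nu.$$

The coefficient of $w$ on the right is at most $\frac12$, which proves the claim. ∎

**Theorem 3 (Convergence rate):** Let Assumptions 1–4 and the conditions of Section III-A hold. For all $K,R\ge1$ and every

$$0<\eta\le\frac{p^2}{K\big(50L+6\sqrt{1-p}\,\|D-E\|_2\big)},$$

Local G-ECL satisfies

$$\frac1{KR}\sum_{r=0}^{R-1}\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^{(r),k})\|^2\le\frac{2f_{0,*}}{\eta KR}+\Big(\frac{\eta L}n+\frac{200K\eta^2L^2}{p^3}\Big)\sigma^2+\frac{200K^2\eta^2L^2}{p^3R}\,\mathcal E^{(0)}.$$

*Proof:* Lemma 2 gives $w^2\le8\gamma^2h^2+200\gamma^2\nu^2/p^3$. Substitute this in Lemma 1. Since $\eta L\le\gamma L\le1/50$, we have $8\gamma^2L^2\le1-\eta L$, so the terms in $h^2$ can be dropped. ∎

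The largest admissible step size is at least $\frac1{56}\min\{p^2/(KL),\,p^2/(K\rho\psi)\}$, and $p^{-3}\le p^{-4}$. Theorem 3 therefore contains Theorem 4 of [1]. The rest of this subsection records consequences.

**Corollary 4 (Communication complexity):** In the setting of Theorem 3, let $\varepsilon>0$ and $F:=f_{0,*}>0$. For a suitable $\eta$ and an absolute constant $C$, we have $S\le\varepsilon$ whenever

$$R\ge C\left(\frac{F(L+\rho\psi)}{p^2\varepsilon}+\frac{(F^2L^2\mathcal E^{(0)})^{1/3}}{p\varepsilon}+\frac{FL\sigma}{p^{3/2}\sqrt K\varepsilon^{3/2}}+\frac{FL\sigma^2}{Kn\varepsilon^2}\right).$$

*Proof:* Ignoring entries with a zero denominator, take

$$\gamma=\min\left\{\frac{p^2}{50L+6\rho\psi},\ p\Big(\frac F{L^2\mathcal E^{(0)}}\Big)^{1/3},\ \frac{\sqrt{Kp^3\varepsilon}}{30L\sigma},\ \frac{Kn\varepsilon}{4L\sigma^2}\right\}.$$

Theorem 3 gives $S\le202F/(\gamma R)+\varepsilon/2$, so $R\ge404F/(\gamma\varepsilon)$ suffices. ∎

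For $\Lambda^{(0)}=0$ we have $\mathcal E^{(0)}=\zeta^2$, where $\zeta:=|\nabla f(X^{(0)})P|$ is the root-mean-square deviation of the initial gradients. (The corollaries of [1] are printed with the mean deviation in its place.) The warm start of [1] makes the dependence on $\zeta$ logarithmic.

**Corollary 5 (Warm start):** Let $\Lambda^{(0)}=\nabla f(X^{(0)})(I-W^{\tilde r})$, computed in $\tilde r=\lceil p^{-1}\log(1+\zeta^2/(LF))\rceil$ preliminary rounds. Then the second term in Corollary 4 can be omitted.

*Proof:* Here $N^{(-1)}=-\nabla f(X^{(0)})PW^{\tilde r}$, so $\mathcal E^{(0)}\le e^{-p\tilde r}\zeta^2\le LF$. The second term is then at most the first. ∎

*Remark 1:* Let $c:=1+\min\{0,\lambda_{\min}(W)\}$. The factor $p^{-3}$ multiplying $\sigma^2$ in Theorem 3 can be replaced by $1/(pc^2)$, which equals $1/p$ for positive semidefinite $W$. For gradient tracking with $K=1$, this dependence is due to [11], and the series below is essentially [12, Lemma 4].

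To prove the claim, regroup the noise in (6) as $N^{(-1)}Q_r-\sum_{s=0}^rN^{(s)}(Q_{r-s}-Q_{r-s-1})$. The symmetric matrix $\sum_{m\ge0}(Q_m-Q_{m-1})^2$ annihilates $\mathbf 1$. On an eigenvector of $W$ orthogonal to $\mathbf 1$ with eigenvalue $\mu$, it acts as the scalar

$$\frac{2(1+\mu^2)-4\mu}{(1-\mu^2)^3}=\frac2{(1-\mu^2)(1+\mu)^2}\le\frac2{pc^2}.$$

By orthogonality, the regrouped sequence has norm at most $\sqrt2\,\tilde\nu$, where $\tilde\nu^2:=\mathcal E^{(0)}/p^3+R\sigma^2/(Kpc^2)$. Since also $\sigma\sqrt{R/K}\le\tilde\nu$, both (9) and Lemma 2 hold with $\tilde\nu$ in place of $p^{-3/2}\nu$.

### C. Comparison With Earlier Proofs

*a) The original proof:* The proof in [1] is the only earlier proof of (1) known to us. We compare with the lemmas stated in that article and have not consulted its supplementary material. Besides descent, those lemmas track three error families, indexed by round and local step, through two mutually dependent contraction inequalities. Its authors identify the stale dual variable as the main difficulty.

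Here Lemma 2 replaces all of these estimates. The staleness is what makes the dual variable cancel in Proposition 1, and the initial heterogeneity needs no separate argument. The powers of $p$ come directly from the two series in the proof of Lemma 2.

*b) Proofs for related methods:* The results in [5], [8], [9], [11], [12] do not imply (1), since each treats $\alpha=0$ and all but [5] treat $K=1$. Our proof of Theorem 3 covers the general case without a Lyapunov function, a change of basis, blocks of rounds or an eigendecomposition. Compared with the convolution argument of [12], local updates cost only the identity (5) and its consequence (8).

## V. Conclusion

The convergence theorem of Local G-ECL follows from two identities that remove the dual variable, one bound on the drift, and the standard descent inequality. The argument keeps all the generality of the original theorem, including the centralized case $W=J$. It also improves the network factor of the noise term from $p^{-4}$ to $p^{-3}$.
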